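\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{T_{\rm s}}
\newcommand{\Ti}{T_{\rm i}}
\newcommand{\Vs}{V_{\rm s}}
\newcommand{\Vf}{V_{\rm f}}
\DeclareMathOperator{\Proj}{Proj}
\setlist[enumerate]{label=(\roman*)}

\title{\bf The Exact Worst-Case Gain Limit of Projected Integral Control for Stable Discrete-Time Systems with Strongly Monotone Equilibrium Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a damped projected integral controller which keeps the input of a discrete-time nonlinear plant in a closed convex set. The plant is Lipschitz and uniformly exponentially stable, and its equilibrium map from integrator state to error is $\mu$-strongly monotone and $L$-Lipschitz. We show that the closed loop is exponentially stable whenever the step size $\alpha>0$ and the damping parameter $\lambda\in(0,1]$ satisfy $\lambda\alpha<2\mu/(L(L+2\gamma))$. Here $\gamma$ bounds the $\ell_2$-gain from integrator increments to the transient part of the error, and is finite under our assumptions. The condition admits both the undamped controller and arbitrarily large step sizes. Stability is local in general, and global when the plant assumptions and the gain bound hold globally. If the equilibrium map is a gradient, as it is for a single error output, the limit improves to $2/(L+2\gamma)$. Both limits are exact in the worst case over plants with given $(\mu,L,\gamma)$, for every damping and every constraint set with non-empty interior; for the first limit, this requires at least two error outputs.
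\end{abstract}

\section{Introduction}

Integral action is the standard means of removing the steady-state error caused by constant references and disturbances \cite{FW}, and for a stable plant it requires very little model information. With actuator limits, zero error may be unreachable and the integrator may wind up. One remedy is to add anti-windup compensation to a design which ignores the limits \cite{TT}. Another is to project the integrator state onto the admissible set \cite{SP,LW,VLPW}. This paper asks how much integral gain the second remedy can tolerate.

The benchmark is a stable linear time-invariant (LTI) plant with transfer matrix $G(z)$ from the input $u$ to the error $e$, under the control $\eta_{k+1}=\eta_k-\eps e_k$, $u_k=K\eta_k$. By a result going back to Davison \cite{Dav}, this loop is stable for all small $\eps>0$ if $-G(1)K$ is Hurwitz. Explicit frequency-domain limits on the gain are known for linear plants with input nonlinearities \cite{LRT,CL}, and a low-gain theory for unconstrained continuous-time nonlinear plants is given in \cite{SP20}.

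For discrete-time nonlinear plants with convex input constraints, Simpson-Porco \cite{SP} introduced the \emph{damped projected integral} (DP-I) controller
\begin{equation}\label{Eq:DPI}
\eta_{k+1}=(1-\lambda)\eta_k+\lambda\Proj_\Gamma(\eta_k-\alpha e_k),\qquad u_k=K\eta_k,\qquad \alpha=\Ts/\Ti,
\end{equation}
where $\Gamma$ is the admissible set, $\Ts$ is the sampling period, and $\Ti$ is the integral time constant. Suppose that the plant is smooth and exponentially stable, and that the equilibrium map from $\eta$ to $e$ is $\mu$-strongly monotone and $L$-Lipschitz. Then \cite[Theorem 3.1]{SP} provides, for each $\alpha<2\mu/L^2$, an unspecified $\lambda^\star\in(0,1)$ such that the loop is exponentially stable for $0<\lambda<\lambda^\star$. Explicit sufficient bounds on $\lambda$ were obtained, for wider classes of algorithms, by Belgioioso et al.\ \cite{Bel21} and recently by Carnevale et al.\ \cite{Car}; see also \cite{Bel22}. These small-gain results require the undamped iteration to converge on its own, and they lose a factor of order $L/\mu$ for slow plants with active constraints (Remark \ref{Rem:Compare}).

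\smallskip
\emph{Contributions:} We determine which tunings of \eqref{Eq:DPI} stabilize every plant with given constants $\mu$ and $L$ and a given \emph{lag gain} $\gamma$ (Definition \ref{Def:Lag}). Under the hypotheses of \cite{SP}, with differentiability removed, Theorem \ref{Thm:Main} establishes exponential stability whenever
\begin{equation}\label{Eq:Headline}
\lambda\in(0,1],\qquad \frac{\lambda\Ts}{\Ti}<\frac{2\mu}{L(L+2\gamma)}.
\end{equation}
Thus neither the damping nor the separate restriction on $\Ti$ is needed. The theorem includes an estimate of the region of attraction, and is global under global hypotheses. Proposition \ref{Prop:Sharp} shows that \eqref{Eq:Headline} is also necessary for stability of the whole class, provided that there are at least two errors and $\Gamma$ has non-empty interior. In this worst-case sense, convex constraints and damping cost nothing in integral gain. The same results give the exact limit $2/(L+2\gamma)$ for gradient equilibrium maps, which covers the case of a single error.

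The main tool is a dissipation inequality for the projection step (Lemma \ref{Lem:Gap}). Its storage function is the regularized gap function of Fukushima \cite{Fuk}, which has long been used in descent methods for static variational inequalities \cite{Fuk,ZM}. Storage functions whose supply rate involves increments come from the continuous-time theory of $\delta$-passivity \cite{FS,APS}. What we add is a discrete-time inequality with a perturbation, in which a suitably shifted regularization parameter makes the constants independent of $\Gamma$ and, for fixed $\lambda\alpha$, of $\lambda$.

\smallskip
\emph{Notation:} The Euclidean norm is $\|\cdot\|$. A matrix $P\succ0$ is fixed throughout, and on $\real^p$ we write $\ip{a}{b}=a^{\sf T}Pb$ and $|a|=\ip{a}{a}^{1/2}$. The projection $\Proj_\Gamma$ is taken in the norm $|\cdot|$.

\section{Problem Formulation}

\subsection{Plant Model and Assumptions}

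The plant is
\begin{equation}\label{Eq:Plant}
x_{k+1}=f(x_k,u_k,w),\qquad e_k=h(x_k,u_k,w),
\end{equation}
with state $x_k\in\real^n$, input $u_k\in\real^m$, error $e_k\in\real^p$, and constant exogenous signal $w$. For some sets $\mathcal X,\mathcal U,\mathcal W$ we assume that
\begin{enumerate}[label=(A\arabic*)]
\item $f$ and $h$ are Lipschitz on $\mathcal X\times\mathcal U$, uniformly in $w\in\mathcal W$;
\item some map $\pi_x:\mathcal U\times\mathcal W\to\mathcal X$, Lipschitz in $u$ uniformly in $w$, satisfies $\pi_x(u,w)=f(\pi_x(u,w),u,w)$;
\item there are $M\ge1$, $\rho_0\in(0,1)$ and $\delta_0\in(0,\infty]$ such that, for each constant $(u,w)\in\mathcal U\times\mathcal W$ and each $x_0\in\real^n$ with $\|x_0-\pi_x(u,w)\|<\delta_0$, the solution satisfies
\[
x_k\in\mathcal X,\qquad \|x_k-\pi_x(u,w)\|\le M\rho_0^k\|x_0-\pi_x(u,w)\|,\qquad k\ge0.
\]
\end{enumerate}
These are the assumptions of \cite{SP} without the differentiability requirements, and with uniform exponential stability written out. For an LTI plant they say that the state matrix is Schur stable.

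\subsection{Constrained Error-Zeroing and Monotonicity}

The input $u=K\eta$ must remain in a closed convex set $\mathcal C\subseteq\mathcal U$. We assume that the closed convex set $\Gamma=\{\eta\in\real^p \mid K\eta\in\mathcal C\}$ is non-empty. Suppressing $w$ from the notation, the equilibrium error is
\[
F(\eta)\coloneqq h(\pi_x(K\eta,w),K\eta,w),\qquad\eta\in\Gamma.
\]
As in \cite{SP}, the objective is to reach a point $\bar\eta\in\Gamma$ which solves the variational inequality
\begin{equation}\label{Eq:VI}
\ip{F(\bar\eta)}{\eta-\bar\eta}\ge0\qquad\text{for all }\eta\in\Gamma.
\end{equation}
At an interior point of $\Gamma$ this means that the error is zero. We also keep the remaining hypothesis of \cite{SP}:
\begin{enumerate}[label=(A\arabic*),start=4]
\item there are $0<\mu\le L$ such that, for all $\eta,\eta'\in\Gamma$ and $w\in\mathcal W$,
\[
\ip{F(\eta')-F(\eta)}{\eta'-\eta}\ge\mu|\eta'-\eta|^2,\qquad |F(\eta')-F(\eta)|\le L|\eta'-\eta|.
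\]
\end{enumerate}
A variational inequality with a continuous strongly monotone map on a non-empty closed convex set has exactly one solution \cite[Theorem 2.3.3]{FP}, so $\bar\eta$ is well defined.

We speak of the \emph{gradient case} if for each $w$ there is $\psi:\Gamma\to\real$ with
\begin{equation}\label{Eq:Potential}
\psi(\eta')-\psi(\eta)=\int_0^1\ip{F(\eta+\tau(\eta'-\eta))}{\eta'-\eta}\,{\rm d}\tau,\qquad\eta,\eta'\in\Gamma.
\end{equation}
This always holds when $p=1$. To treat both cases together, set
\[
\sigma\coloneqq\mu/L\ \text{ in the general case},\qquad\sigma\coloneqq1\ \text{ in the gradient case}.
\]

\subsection{The Lag Gain of the Plant}

The transient parts of the state and of the error are
\[
\xi\coloneqq x-\pi_x(K\eta,w),\qquad r\coloneqq h(x,K\eta,w)-F(\eta).
\]
Both are defined on the tube $\mathcal T=\{(x,\eta)\in\real^n\times\Gamma \mid \|\xi\|<\delta_0\}$. A \emph{$\delta$-step} is a transition from $(x,\eta)\in\mathcal T$ to $(x^+,\eta^+)$ with
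\[
x^+=f(x,K\eta,w),\qquad\eta^+\in\Gamma,\qquad\|\xi\|\le\delta,\qquad|\eta^+-\eta|\le\delta.
\]
The following standard finite-horizon construction needs no smoothness.

\begin{lemma}[\bf Lyapunov Function for the Plant]\label{Lem:Plant}
Assume (A1)--(A3). There are constants $\rho\in(0,1)$, $\ell>0$ and $\delta_1\in(0,\infty]$, with $\delta_1=\infty$ if $\delta_0=\infty$, and for each $w$ a function $\Vf$ on $\mathcal T$ with $\|\xi\|\le\Vf\le M\|\xi\|$, such that every $\delta_1$-step ends in $\mathcal T$ and satisfies
\begin{align}
\Vf(x^+,\eta^+)&\le\rho\Vf(x,\eta)+\ell|\eta^+-\eta|,\label{Eq:Vf}\\
\Vf(x^+,\eta^+)^2&\le\rho\Vf(x,\eta)^2+\tfrac{\ell^2}{1-\rho}|\eta^+-\eta|^2.\label{Eq:Vf2}
\end{align}
\end{lemma}

\begin{proof}
Choose $\rho\in(\rho_0,1)$ and $N\ge1$ with $M(\rho_0/\rho)^N\le1$. Let $X_j(x,\eta)$ be the state reached from $x$ after $j$ steps with constant input $K\eta$, and put
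\[
\Vf(x,\eta)=\max_{0\le j<N}\rho^{-j}\|X_j(x,\eta)-\pi_x(K\eta,w)\|.
\]
By (A3), $\|\xi\|\le\Vf\le M\|\xi\|$, and including $j=N$ does not change the maximum. Let $L_x$ be a Lipschitz constant of $\eta\mapsto\pi_x(K\eta,w)$ and set $\delta_1=\delta_0/(2M+2L_x)$. For a $\delta_1$-step, both $(x^+,\eta)$ and $(x^+,\eta^+)$ lie in $\mathcal T$. Shifting the index $j$ gives $\Vf(x^+,\eta)\le\rho\Vf(x,\eta)$.

The solutions $X_j(x^+,\eta)$ and $X_j(x^+,\eta^+)$ stay in $\mathcal X$. By (A1) and induction, for $j<N$ they differ by at most a constant times $|\eta^+-\eta|$. With (A2), this gives $\Vf(x^+,\eta^+)\le\Vf(x^+,\eta)+\ell|\eta^+-\eta|$ for some $\ell>0$, and hence \eqref{Eq:Vf}. Convexity of the square gives \eqref{Eq:Vf2}.
\end{proof}

\begin{definition}[\bf Lag Gain]\label{Def:Lag}
A number $\gamma>0$ is a \emph{lag gain with radius} $\delta\in(0,\delta_1]$ if there are $b>0$ and, for each $w$, a function $S$ on $\mathcal T$ with $0\le S\le b\|\xi\|^2$ such that every $\delta$-step satisfies
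\begin{equation}\label{Eq:Lag}
S(x^+,\eta^+)-S(x,\eta)\le\gamma^2|\eta^+-\eta|^2-|r|^2.
\end{equation}
\end{definition}

In words, $\gamma$ bounds the $\ell_2$-gain from increments of $\eta$ to the transient error. A lag gain always exists under (A1)--(A3). Indeed, $|r|\le L_h\|\xi\|$ for a Lipschitz constant $L_h>0$ of $h$, so by \eqref{Eq:Vf2} one may take
\begin{equation}\label{Eq:GammaExplicit}
\gamma=\frac{L_h\ell}{1-\rho},\qquad S=\frac{L_h^2}{1-\rho}\Vf^2,\qquad\delta=\delta_1.
\end{equation}
For an LTI plant, the transfer matrix from $\eta_{k+1}-\eta_k$ to $r_k$ is $(G(z)-G(1))K/(z-1)$, a function familiar from linear low-gain theory \cite{CL}. By the bounded real lemma, every
\[
\gamma>\Big\|P^{1/2}\,\frac{G(z)-G(1)}{z-1}\,KP^{-1/2}\Big\|_{\mathcal H_\infty}
\]
is then a lag gain with infinite radius.

\subsection{The Projection Step and the Gap Function}

Fix $\alpha>0$ and $\lambda\in(0,1]$, and let $\eps=\lambda\alpha$. Given a state $\eta\in\Gamma$, a nominal error $\phi\in\real^p$ and a perturbation $r\in\real^p$, one step of \eqref{Eq:DPI} is described by
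\begin{equation}\label{Eq:Step}
v=\Proj_\Gamma(\eta-\alpha(\phi+r)),\qquad y=\lambda(v-\eta),\qquad d=-(y/\eps+\phi+r).
\end{equation}
The new state is $\eta+y\in\Gamma$. Since $\alpha d=\eta-\alpha(\phi+r)-v$, the vector $d$ is normal to $\Gamma$ at $v$:
\begin{equation}\label{Eq:Normal}
\ip{d}{\zeta-v}\le0\ \text{ for all }\zeta\in\Gamma,\qquad\text{and in particular}\quad\ip{d}{y}\ge0.
\end{equation}
For $\beta>0$, we normalize the regularized gap function of \cite{Fuk} as
\[
g_\beta(\eta,\phi)\coloneqq\frac1\beta\max_{\zeta\in\Gamma}\Big\{\ip{\phi}{\eta-\zeta}-\frac{|\zeta-\eta|^2}{2\beta}\Big\},\qquad\eta\in\Gamma.
\]
The maximizer is $\Proj_\Gamma(\eta-\beta\phi)$, so $g_\beta$ is continuous. Moreover $0\le g_\beta\le\frac12|\phi|^2$, with equality on the right if $\Gamma=\real^p$. The next result shows that, for the right $\beta$, the gap function obeys the same estimate as $\frac12|\phi|^2$ does without constraints.

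\begin{lemma}[\bf Dissipation Inequality for the Projection Step]\label{Lem:Gap}
Consider the step \eqref{Eq:Step}.
\begin{enumerate}
\item For every $\beta>0$,
\begin{equation}\label{Eq:GapUpper}
g_\beta(\eta,\phi)\le\frac{\ip{d}{y}}{\lambda\beta}+\frac{|y|^2}{\eps^2}+|r|^2.
\end{equation}
\item If $c>0$ and $\beta=\alpha+c\eps$, then for every $\Delta\in\real^p$,
\begin{equation}\label{Eq:GapDiss}
g_\beta(\eta+y,\phi+\Delta)-g_\beta(\eta,\phi)\le-\frac{\ip{\Delta}{y}}{\eps}+\frac{1+c}{2}|\Delta|^2+\frac{|r|^2}{2c}-\frac{\ip{d}{y}}{\beta}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\zeta\in\Gamma$, \eqref{Eq:Normal} gives $\ip{d}{\zeta-\eta}\le\ip{d}{v-\eta}=\ip{d}{y}/\lambda$. Therefore
\[
\ip{\phi}{\eta-\zeta}=\ip{d+y/\eps+r}{\zeta-\eta}\le\frac{\ip{d}{y}}{\lambda}+\frac\beta2|y/\eps+r|^2+\frac{|\zeta-\eta|^2}{2\beta},
\]
which implies \eqref{Eq:GapUpper}.

(ii) Let $\zeta^+$ be the maximizer for $g_\beta(\eta+y,\phi+\Delta)$. We bound $g_\beta(\eta,\phi)$ from below using the point
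\[
\zeta=\frac{v+c\,\zeta^+}{1+c}\in\Gamma.
\]
Put $t=\zeta^+-\eta-y$ and $s=y+(v-\zeta^+)/(1+c)$, so that $\zeta-\eta=t+s$. From $v=\eta+y/\lambda$ and $\beta/\eps=1/\lambda+c$ we obtain
\begin{equation}\label{Eq:t}
t=\frac\beta\eps y-(1+c)s,\qquad\text{and so}\qquad\phi+\frac t\beta=-d-r-\frac{1+c}{\beta}s.
\end{equation}
Hence $\beta$ times the left side of \eqref{Eq:GapDiss} is at most
\begin{align*}
&-\ip{\phi+\Delta}{t}-\frac{|t|^2}{2\beta}+\ip{\phi}{t+s}+\frac{|t+s|^2}{2\beta}
=-\ip{\Delta}{t}+\ip{\phi+t/\beta}{s}+\frac{|s|^2}{2\beta}\\
&\qquad=-\frac\beta\eps\ip{\Delta}{y}+(1+c)\ip{\Delta}{s}-\ip{r}{s}-\ip{d}{s}-\frac{1+2c}{2\beta}|s|^2,
\end{align*}
where the last equality uses \eqref{Eq:t}. By \eqref{Eq:Normal} we have $\ip{d}{v-\zeta^+}\ge0$, so $\ip{d}{s}\ge\ip{d}{y}$. Finally,
\[
(1+c)\ip{\Delta}{s}\le\frac{(1+c)\beta}{2}|\Delta|^2+\frac{1+c}{2\beta}|s|^2,\qquad-\ip{r}{s}\le\frac{\beta}{2c}|r|^2+\frac{c}{2\beta}|s|^2.
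\]
The terms in $|s|^2$ cancel, and division by $\beta$ gives \eqref{Eq:GapDiss}.
\end{proof}

This yields a Lyapunov function for the controller even when the projection step is not a contraction. In the gradient case we use the potential instead, as is customary in feedback optimization \cite{HBHD}.

\begin{proposition}[\bf Lyapunov Function for the Controller]\label{Prop:Slow}
Assume (A4), and let $\alpha>0$, $\lambda\in(0,1]$ and $c>0$. There are constants $a_1,a_2,a_3>0$, depending only on $(\mu,L,\alpha,\lambda,c)$, and a continuous function $\Vs$ on $\Gamma$ with $\Vs(\bar\eta)=0$, such that every step \eqref{Eq:Step} with $\phi=F(\eta)$ satisfies
\begin{subequations}
\begin{gather}
a_1|\eta-\bar\eta|^2\le\Vs(\eta)\le\frac{L}{2\mu}|F(\eta)|^2,\label{Eq:Sa}\\
\Vs(\eta+y)-\Vs(\eta)\le-\Big(\frac{\sigma L}{\eps}-\frac{(1+c)L^2}{2}\Big)|y|^2+\frac{|r|^2}{2c}-a_2\ip{d}{y},\label{Eq:Sb}\\
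\Vs(\eta)\le a_3\big(\ip{d}{y}+|y|^2+|r|^2\big).\label{Eq:Sc}
\end{gather}
\end{subequations}
\end{proposition}

\begin{proof}
In the general case let $\Vs(\eta)=g_\beta(\eta,F(\eta))$ with $\beta=\alpha+c\eps$. Then $\Vs(\bar\eta)=0$ by \eqref{Eq:VI}, and $\Vs\le\frac12|F|^2$. By \eqref{Eq:VI} and (A4), $\ip{F(\eta)}{\eta-\bar\eta}\ge\mu|\eta-\bar\eta|^2$. Testing the maximum at $\zeta=\eta+\tau(\bar\eta-\eta)$ with $\tau=\min\{1,\beta\mu\}$ thus gives \eqref{Eq:Sa} with $a_1=\tau\mu/(2\beta)$. Inequality \eqref{Eq:Sb}, with $a_2=1/\beta$, follows from (A4) and \eqref{Eq:GapDiss} with $\Delta=F(\eta+y)-F(\eta)$. Inequality \eqref{Eq:Sc} follows from \eqref{Eq:GapUpper}.

In the gradient case let $\Vs(\eta)=L(\psi(\eta)-\psi(\bar\eta))$. By \eqref{Eq:Potential} and (A4),
\begin{equation}\label{Eq:Bregman}
\tfrac\mu2|\eta'-\eta|^2\le\psi(\eta')-\psi(\eta)-\ip{F(\eta)}{\eta'-\eta}\le\tfrac L2|\eta'-\eta|^2.
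\end{equation}
Applying the left inequality to the points $\eta$ and $\bar\eta$ in both orders, and using \eqref{Eq:VI}, we get
\[
\tfrac{L\mu}{2}|\eta-\bar\eta|^2\le\Vs(\eta)\le\tfrac L\mu\,g_{1/\mu}(\eta,F(\eta)).
\]
This gives \eqref{Eq:Sa} and, by \eqref{Eq:GapUpper}, also \eqref{Eq:Sc}. The right inequality in \eqref{Eq:Bregman} gives
\[
\Vs(\eta+y)-\Vs(\eta)\le-L\ip{y/\eps+r+d}{y}+\tfrac{L^2}{2}|y|^2.
\]
Since $-L\ip{r}{y}\le\frac{cL^2}{2}|y|^2+\frac1{2c}|r|^2$, we obtain \eqref{Eq:Sb} with $a_2=L$.
\end{proof}

\section{Damped Projected Integral Control and Its Gain Limit}

\subsection{The Effective Integral Gain}

We now close the loop with \eqref{Eq:DPI}, allowing any $\lambda\in(0,1]$ and any $\Ti>0$. The following elementary properties were noted in \cite{SP}.
\begin{enumerate}
\item \emph{Constraints:} If $\eta_0\in\Gamma$, then $\eta_k\in\Gamma$ and $u_k\in\mathcal C$ for all $k$. Stability is therefore understood relative to $\real^n\times\Gamma$.
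\item \emph{Equilibrium:} Condition \eqref{Eq:VI} is equivalent to $\bar\eta=\Proj_\Gamma(\bar\eta-\alpha F(\bar\eta))$. With $\bar x\coloneqq\pi_x(K\bar\eta,w)$, the pair $(\bar x,\bar\eta)$ is thus a closed-loop equilibrium which meets the specification, whatever the tuning.
\item \emph{Effective gain:} While the projection is inactive, $\eta_{k+1}=\eta_k-\eps e_k$ with $\eps=\lambda\Ts/\Ti$.
\end{enumerate}
When the projection is active, the dynamics depend on $\lambda$ and $\Ti$ separately. The stability condition below nevertheless involves only $\eps$.

\subsection{Stability up to the Gain Limit}

\begin{theorem}[\bf Stability up to the Gain Limit]\label{Thm:Main}
Let the plant \eqref{Eq:Plant} satisfy (A1)--(A4), let $\gamma$ be a lag gain with radius $\delta$, and define
\[
\eps^\star\coloneqq\frac{2\sigma}{L+2\gamma}.
\]
There is $R\in(0,\infty]$, with $R=\infty$ if $\delta=\infty$, for which the following holds. For any $\lambda\in(0,1]$ and $\Ti>0$ with $\eps=\lambda\Ts/\Ti<\eps^\star$, there are $M_{\rm cl}\ge1$ and $\varrho\in(0,1)$ such that, for every $w\in\mathcal W$:
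\begin{enumerate}
\item the equilibrium $(\bar x,\bar\eta)$ of \eqref{Eq:DPI}, \eqref{Eq:Plant} is exponentially stable, with
\begin{equation}\label{Eq:ES}
\|x_k-\bar x\|+|\eta_k-\bar\eta|\le M_{\rm cl}\,\varrho^k\big(\|x_0-\bar x\|+|\eta_0-\bar\eta|\big),\qquad k\ge0,
\end{equation}
for all initial states in a neighbourhood $\Omega$ of $(\bar x,\bar\eta)$ in $\real^n\times\Gamma$;
\item $\Omega$ contains every $(x,\eta)\in\real^n\times\Gamma$ with $\|x-\pi_x(K\eta,w)\|^2+\eps|F(\eta)|^2\le R$.
\end{enumerate}
\end{theorem}

Since a lag gain always exists, this contains \cite[Theorem 3.1]{SP}. In the general case the condition reads
\[
\frac{\Ti}{\lambda}>\frac{L^2}{\mu}\Big(\frac{\Ts}{2}+\frac{\gamma\Ts}{L}\Big).
\]
The first term on the right is the threshold $\Ti^\star$ of \cite{SP}, and the second accounts for the plant dynamics. The number $R$ does not depend on the tuning. Hence, if the plant starts near steady state, any bounded set of initial controller states is covered once $\eps$ is small. For linear single-loop plants, bounds of the form $2/(L+2\gamma)$ already follow from absolute stability criteria such as those of \cite{CL}.

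\begin{proof}[Proof of Theorem \ref{Thm:Main}]
There are five steps. Steps \#1--\#3 construct $\Omega$ from a composite Lyapunov function, and Steps \#4--\#5 prove \eqref{Eq:ES}. No constant below depends on $w$.

\smallskip
\emph{Step \#1 --- The Controller Inequality:} Set
\[
c=\frac\gamma L,\qquad\chi=\frac{\sigma L}{\eps}-\frac{L^2}{2}-\gamma L.
\]
The hypothesis $\eps<\eps^\star$ says exactly that $\chi>0$. Since $e_k=F(\eta_k)+r_k$, the controller update is the step \eqref{Eq:Step} with data $(\eta_k,F(\eta_k),r_k)$. Denote its outcome by $(v_k,y_k,d_k)$, so that $y_k=\eta_{k+1}-\eta_k$. With $\Vs$ from Proposition \ref{Prop:Slow}, \eqref{Eq:Sb} becomes
\begin{equation}\label{Eq:Slow}
\Vs(\eta_{k+1})-\Vs(\eta_k)\le-\big(\chi+\tfrac{\gamma L}{2}\big)|y_k|^2+\tfrac1{2c}|r_k|^2-a_2\ip{d_k}{y_k}.
\end{equation}

\smallskip
\emph{Step \#2 --- The Plant Inequality:} On $\mathcal T$ define
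\[
U=\frac{S}{2c}+\vartheta\Vf^2,\qquad\vartheta=\frac{\chi(1-\rho)}{2\ell^2},\qquad V=\Vs+U.
\]
A subscript $k$ denotes evaluation at $(x_k,\eta_k)$. By \eqref{Eq:Vf2} and \eqref{Eq:Lag}, every $\delta$-step satisfies
\begin{equation}\label{Eq:Fast}
U_{k+1}-U_k\le\tfrac{\gamma L+\chi}{2}|y_k|^2-\tfrac1{2c}|r_k|^2-\vartheta(1-\rho)V_{{\rm f},k}^2.
\end{equation}
Adding \eqref{Eq:Slow}, every closed-loop $\delta$-step satisfies
\begin{equation}\label{Eq:Decrease}
V_{k+1}-V_k\le-\tfrac\chi2|y_k|^2-\vartheta(1-\rho)V_{{\rm f},k}^2-a_2\ip{d_k}{y_k}\le0.
\end{equation}
Taking $\eta^+=\eta$ in \eqref{Eq:Lag} also shows that
\begin{equation}\label{Eq:rS}
|r|^2\le S\le b\Vf^2\qquad\text{whenever }\|\xi\|\le\delta.
\end{equation}

\smallskip
\emph{Step \#3 --- An Invariant Set:} Let $C_0=(L+2\gamma)/(\sigma L\gamma)$. Since $\eps<\eps^\star$,
\[
\chi+\frac{\gamma L}{2}=\frac{\sigma L}{\eps}-\frac{L(L+\gamma)}{2}\ge\frac{\sigma L}{\eps}\Big(1-\frac{L+\gamma}{L+2\gamma}\Big)=\frac1{C_0\eps}.
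\]
If $\|\xi_k\|\le\delta$, then \eqref{Eq:Slow}, \eqref{Eq:rS} and $\Vs(\eta_{k+1})\ge0$ give $|y_k|^2\le C_0\eps V_k$. Put $\delta'=\delta\min\{1,(1-\rho)/\ell\}$ and
\[
\Omega=\{(x,\eta)\in\mathcal T \mid \Vf\le\delta,\ \ C_0\eps V\le(\delta')^2\}.
\]
If $(x_k,\eta_k)\in\Omega$, then $\|\xi_k\|\le\delta$ and $|y_k|\le\delta'$, so the next transition is a $\delta$-step. By \eqref{Eq:Vf} and \eqref{Eq:Decrease} it ends in $\Omega$. Hence $\Omega$ is forward invariant.

If $\delta=\infty$, then $\Omega=\real^n\times\Gamma$. In any case $\Omega$ is a neighbourhood of $(\bar x,\bar\eta)$, because $\Vs$ is continuous, $\Vs(\bar\eta)=0$, $\Vf\le M\|\xi\|$ and $S\le b\|\xi\|^2$. Finally, \eqref{Eq:Sa} and $\eps\chi\le\sigma L$ give
\[
\eps V\le\frac{L}{2\mu}\,\eps|F(\eta)|^2+\Big(\frac{\eps^\star b}{2c}+\frac{\sigma LM^2}{2\ell^2}\Big)\|\xi\|^2.
\]
These two coefficients, like $C_0$ and $\delta'$, do not depend on $(\lambda,\Ti)$. This proves (ii).

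\smallskip
\emph{Step \#4 --- A Comparison Sequence:} If $F(\bar\eta)\ne0$, then $\Vs$ may grow linearly near $\bar\eta$. Geometric decay of $V$ would then bound the left side of \eqref{Eq:ES} only by the square root of the initial distance. We therefore evaluate $\Vs$ on a second sequence, which starts at $\bar\eta$. Given a trajectory in $\Omega$, let
\[
\tilde\eta_0=\bar\eta,\qquad\tilde\eta_{k+1}=(1-\lambda)\tilde\eta_k+\lambda v_k,\qquad q_k=\eta_k-\tilde\eta_k.
\]
Then $\tilde\eta_k\in\Gamma$ and $q_{k+1}=(1-\lambda)q_k$. With $\tilde r_k=e_k-F(\tilde\eta_k)-q_k/\alpha$ we have
\[
\tilde\eta_k-\alpha(F(\tilde\eta_k)+\tilde r_k)=\eta_k-\alpha e_k.
\]
Thus the step \eqref{Eq:Step} with data $(\tilde\eta_k,F(\tilde\eta_k),\tilde r_k)$ has outcome $(v_k,\tilde y_k,d_k)$, where $\tilde y_k=\tilde\eta_{k+1}-\tilde\eta_k$. Moreover,
\begin{equation}\label{Eq:Close}
|\tilde y_k-y_k|\le|q_k|,\qquad|\tilde r_k-r_k|\le(L+1/\alpha)|q_k|.
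\end{equation}
Let $\tilde V_k=\Vs(\tilde\eta_k)+U_k$. Applying \eqref{Eq:Sb} to the new sequence and adding \eqref{Eq:Fast} gives $\tilde V_{k+1}-\tilde V_k\le-D_k+E_k$, where
\begin{align*}
D_k&=\tfrac\chi2|\tilde y_k|^2+\vartheta(1-\rho)V_{{\rm f},k}^2+a_2\ip{d_k}{\tilde y_k},\\
E_k&=\tfrac1{2c}\big(|\tilde r_k|^2-|r_k|^2\big)+\tfrac{\gamma L+\chi}{2}\big(|y_k|^2-|\tilde y_k|^2\big).
\end{align*}
All three terms of $D_k$ are non-negative, by \eqref{Eq:Normal}.

\smallskip
\emph{Step \#5 --- The Exponential Estimate:} By \eqref{Eq:Close}, \eqref{Eq:rS} and Young's inequality, there are constants $C_1,C_2$ with
\[
E_k\le C_1|q_k|\big(V_{{\rm f},k}+|\tilde y_k|+|q_k|\big)\le\tfrac12D_k+C_2|q_k|^2.
\]
By \eqref{Eq:Sc}, \eqref{Eq:Close} and \eqref{Eq:rS}, there is $C_3\ge1$ with $\tilde V_k\le C_3(D_k+|q_k|^2)$. Hence
\[
\tilde V_{k+1}\le\big(1-\tfrac1{2C_3}\big)\tilde V_k+\big(C_2+\tfrac12\big)|q_k|^2,\qquad|q_{k+1}|^2=(1-\lambda)^2|q_k|^2.
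\]
Choose $\varrho\in(0,1)$ with $\varrho^2>\max\{1-\frac1{2C_3},(1-\lambda)^2\}$. Iterating this triangular recursion gives a constant $C_4$ with
\[
\tilde V_k+|q_k|^2\le C_4\varrho^{2k}\big(\tilde V_0+|q_0|^2\big).
\]
Here $q_0=\eta_0-\bar\eta$ and $\tilde V_0=U_0\le(\frac b{2c}+\vartheta M^2)\|\xi_0\|^2$, while $\tilde V_k\ge a_1|\tilde\eta_k-\bar\eta|^2+\vartheta\|\xi_k\|^2$. Since $\eta_k=\tilde\eta_k+q_k$ and $\|(x_k-\bar x)-\xi_k\|\le L_x|\eta_k-\bar\eta|$, the estimate \eqref{Eq:ES} follows.
\end{proof}

\begin{remark}[\bf Comparison with Small-Gain Bounds]\label{Rem:Compare}
Suppose that the plant contracts globally towards its steady state by the factor $\rho$ in the norm $\|\cdot\|$. Then \eqref{Eq:GammaExplicit} applies with $\Vf=\|\xi\|$ and $\ell=L_x$. Let $\Phi(\eta)=\Proj_\Gamma(\eta-\alpha F(\eta))$. With the coupling constant $\alpha L_h$, the condition of \cite[Theorem 1]{Car} reads $\eps\gamma<c_S/(c_S+L_R)$, where $1-c_S<1$ is a Lipschitz constant of $\Phi$ and $L_R$ is one of $\Phi-{\rm id}$. The condition of \cite[Lemma 2]{Bel21} has the same form.

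Assumption (A4) provides $1-c_S=(1-2\alpha\mu+\alpha^2L^2)^{1/2}$. Also, $L_R\ge1$ as soon as $\Phi$ is constant on an open set, as happens when the controller saturates at a vertex of $\Gamma$. With these constants the condition requires
\begin{equation}\label{Eq:Old}
\eps\gamma<1-(1-2\alpha\mu+\alpha^2L^2)^{1/2}\le\min\{\alpha\mu,\ \mu^2/L^2\}.
\end{equation}
In particular it forces $\lambda<\mu/\gamma$, however large $\Ti$ is. Theorem \ref{Thm:Main} allows $\lambda=1$, and for $\gamma\ge L$ it allows all $\eps\gamma<2\mu/(3L)$.
\end{remark}

\subsection{Necessity of the Conditions}

We first show that no tuning outside the region of Theorem \ref{Thm:Main} stabilizes the whole class of plants.

\begin{proposition}[\bf Exactness of the Gain Limit]\label{Prop:Sharp}
Let $0<\mu\le L$, $\gamma>0$ and $P=K=I_p$, and let $\Gamma=\mathcal C\subseteq\real^p$ be closed and convex with non-empty interior. Consider either the general case with $p\ge2$ or the gradient case with $p\ge1$. For any $\lambda\in(0,1]$ and $\Ti>0$ with $\eps\ge\eps^\star$, there is an LTI plant of that case which satisfies (A1)--(A4), has lag gain $\gamma$ with infinite radius, and for which $(\bar x,\bar\eta)$ is not asymptotically stable. If $\eps>\eps^\star$, the plant can be chosen so that $(\bar x,\bar\eta)$ is unstable.
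\end{proposition}

\begin{proof}
Let $a=L{\rm e}^{{\rm i}\theta}$ with $\theta=\arccos\sigma$. We first find a complex number $z\ne1$ with $|z|\ge1$ such that
\begin{equation}\label{Eq:kappa}
\kappa\coloneqq z\Big(\frac{a}{1-z}-\frac1\eps\Big)\qquad\text{satisfies}\qquad|\kappa|\le\gamma.
\end{equation}
If $\eps L>2\sigma$, take $z=1-\eps a$. Then $\kappa=0$ and $|z|^2=1-2\eps L\sigma+\eps^2L^2>1$. Otherwise define $z$ by
\[
\frac1{1-z}=\frac12-{\rm i}\,\frac{\sin\theta}{\eps L}.
\]
Then $|z|=1$ and $\kappa=z{\rm e}^{{\rm i}\theta}(L/2-\sigma/\eps)$, so $|\kappa|=\sigma/\eps-L/2\le\gamma$. If $\eps>\eps^\star$, this inequality is strict, and \eqref{Eq:kappa} persists when $z$ is multiplied by a real number slightly larger than one. We may therefore take $|z|>1$ whenever $\eps>\eps^\star$.

Choose $w$ in the interior of $\Gamma$ and consider the plant
\[
x_{k+1}=u_k,\qquad e_k=a(u_k-w)+\kappa(u_k-x_k).
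\]
If $\sigma=1$, then $a$, $z$ and $\kappa$ are real, and this is a plant on $\real^p$ with gradient equilibrium map. If $\sigma<1$, we identify the first two coordinates with $\mathbb C$, and on any other coordinates we replace $(a,\kappa)$ by $(\mu,0)$. Assumptions (A1)--(A3) hold globally, and (A4) holds because $|a|=L$ and $\operatorname{Re}a\ge\mu$. Since $\xi^+=-(\eta^+-\eta)$ and $|r|\le\gamma\|\xi\|$, the function $S=\gamma^2\|\xi\|^2$ satisfies \eqref{Eq:Lag} globally.

The equilibrium is $\bar x=\bar\eta=w$, and the projection is inactive near it. By \eqref{Eq:kappa}, $z-1=-\eps(a+\kappa(1-z^{-1}))$. Hence, for any small vector $\nu\ne0$ along the first coordinate axis,
\[
\eta_k=w+z^k\nu,\qquad x_k=w+z^{k-1}\nu
\]
solves the closed-loop equations for as long as it stays in a fixed neighbourhood of the equilibrium. If $|z|=1$, it stays there forever without converging. If $|z|>1$, it leaves that neighbourhood.
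\end{proof}

Monotonicity is also unavoidable for smooth plants, if stability is required for all set-points and all convex constraints, including those with empty interior.

\begin{proposition}[\bf Necessity of Monotonicity]
Assume (A1)--(A3), fix $w$, and let $\eta^\circ$ be an interior point of $\Gamma$. Put $x^\circ=\pi_x(K\eta^\circ,w)$, and suppose that $f$ and $h$ are $C^1$ in $(x,u)$ near $(x^\circ,K\eta^\circ)$. Then $F$ has a Jacobian $J$ at $\eta^\circ$. Suppose that $\ip{J\nu}{\nu}\le0$ for some $\nu$ with $|\nu|=1$. If $e$ is replaced by $e-F(\eta^\circ)$ and $\Gamma$ by $\Gamma\cap(\eta^\circ+\real\nu)$, then the equilibrium $(x^\circ,\eta^\circ)$ is not exponentially stable for any $\lambda\in(0,1]$ and $\Ti>0$.
\end{proposition}

\begin{proof}
The Jacobian of a $C^1$ map at an exponentially stable fixed point is Schur stable, as one sees by differentiating the iterates. Also, $\det(I-Q)>0$ for every real Schur stable matrix $Q$. Let $(A,B,C,D)$ be the linearization of the plant. Then $\det(I-A)>0$, and the implicit function theorem gives $J=(C(I-A)^{-1}B+D)K$.

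Write $\eta=\eta^\circ+s\nu$. Near the equilibrium the controller is $s_{k+1}=s_k-\eps\ip{e_k-F(\eta^\circ)}{\nu}$, so the closed loop is $C^1$ with Jacobian
\[
A_{\rm cl}=\begin{bmatrix}A&BK\nu\\-\eps\nu^{\sf T}PC&1-\eps\nu^{\sf T}PDK\nu\end{bmatrix}.
\]
A Schur complement gives $\det(I-A_{\rm cl})=\eps\det(I-A)\ip{J\nu}{\nu}\le0$. Hence $A_{\rm cl}$ is not Schur stable.
\end{proof}

\section{Example: A Strongly Cross-Coupled Process}

The plants in Proposition \ref{Prop:Sharp} were built to be extremal, but the limit can also be nearly exact for a simple first-order process. Let $P=K=I$ and consider
\[
x_{k+1}=\rho x_k+(1-\rho)\Theta(u_k),\qquad e_k=x_k-w,
\]
where $\rho\in(0,1)$ and $\Theta$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathcal C$. Here $F=\Theta-w$ and $\xi^+=\rho\xi-(\Theta(\eta^+)-\Theta(\eta))$. By \eqref{Eq:GammaExplicit} with $\Vf=\|\xi\|$, the number $\gamma=L/(1-\rho)$ is a lag gain with infinite radius. Theorem \ref{Thm:Main} gives global exponential stability, for every set-point and every non-empty closed convex $\mathcal C$, whenever
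\[
\frac{\Ti}{\lambda}>\frac{L^2}{\mu}\Big(\frac{\Ts}{2}+\frac{\Ts}{1-\rho}\Big).
\]
Now let $\mathcal C$ be a box with non-empty interior, and take
\[
\rho=0.9,\qquad\Theta(u)=\begin{bmatrix}1&-\sqrt{99}\\\sqrt{99}&1\end{bmatrix}u.
\]
Then $\mu=1$, $L=10$, $\gamma=100$, and $\eps^\star=1/1050\approx9.52\times10^{-4}$. With constants valid for all set-points, the small-gain condition \eqref{Eq:Old} allows at most $\eps<(1-\sqrt{0.99})/100\approx5.01\times10^{-5}$, which is about $19$ times smaller.

For a set-point with an interior equilibrium the loop is locally linear. In complex form its characteristic equation is $(z-1)(10z-9)+\eps(1+{\rm i}\sqrt{99})=0$. Substituting $z={\rm e}^{{\rm i}\omega}$ and $t=1-\cos\omega$ leads to
\[
\eps=t(21-20t),\qquad(2-t)(1-20t)^2=99\,t\,(21-20t)^2.
\]
The second equation has a root $t\approx4.573\times10^{-5}$, so the loop has an undamped oscillation at $\eps\approx9.60\times10^{-4}$. The limit $\eps^\star$ is within $1\%$ of this value.

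\section{Conclusions}

For Lipschitz, uniformly exponentially stable plants with a strongly monotone equilibrium map, the DP-I controller is stabilizing whenever its effective gain $\lambda\Ts/\Ti$ is below $2\mu/(L(L+2\gamma))$, or below $2/(L+2\gamma)$ in the gradient case. No damping and no separate bound on the step size are required. For constraint sets with non-empty interior these limits are exact over the class of plants with given $(\mu,L,\gamma)$, the first one when there are at least two errors. An individual plant may tolerate more gain, since $\gamma$ ignores the phase of the transient response. Exact limits which use this phase information are a natural next problem.

\end{document}
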